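\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Minimax limits of residuals-based contextual stochastic optimization\\ with smooth invertible error models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

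\begin{abstract}
We determine how far the convergence rates of residuals-based contextual stochastic optimization extend from location-scale models to models $Y=m^*(X,\varepsilon)$ with $m^*(x,\cdot)$ invertible. We assume that $m^*$ and its inverse are $\beta$-H\"older with $\beta\ge2$, the covariates are uniform on a $d$-dimensional cube, the $p$-dimensional errors have an arbitrary unknown bounded distribution, and the cost is Lipschitz. The minimax regret at the center of the cube, for the worst such cost, is $n^{-\gamma+o(1)}$ with
\[
\gamma=\min\Bigl\{\frac{\beta}{2\beta+d},\ \max\Bigl\{\frac1d,\ \frac{\beta}{d+p}\Bigr\}\Bigr\}.
\]
The regression exponent $\beta/(2\beta+d)$ is therefore attainable whenever $p\le2\beta$, even though $m^*$ is not identifiable. It is unattainable exactly when $p>2\beta$ and $d>2\beta/(\beta-1)$. For suitable $\beta$, $d$, and $p$, it is unattainable even for a fixed two-stage mixed-integer program with one binary variable and continuous recourse.
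\end{abstract}

\section{Introduction}

A decision maker has $n$ joint observations of uncertain parameters $Y\in\R^p$ and covariates $X\in\R^d$. At a given covariate value $x$, she would like to solve
\begin{equation}\label{eq:sp}
\min_{z\in\Z}\ \E[c(z,Y)\mid X=x].\tag{SP}
\end{equation}
The empirical residuals-based sample average approximation (ER-SAA) fits a model of $Y$ given $X$, inverts it to recover the errors, and converts these errors into scenarios at $x$.

Kannan, Bayraksan, and Luedtke~\cite{KBL21} analyze the ER-SAA for the heteroscedastic model $Y=f^*(X)+Q^*(X)\varepsilon$; see also~\cite{KBL22}. For Lipschitz costs, they show that its regret inherits the convergence rate of the estimates of $f^*$ and $Q^*$. The benchmark for $\beta$-smooth functions is the regression rate $n^{-\beta/(2\beta+d)}$~\cite{Stone}, whose exponent depends neither on $p$ nor on any smoothness of the error distribution. Their first footnote observes that the framework also applies to $Y=m^*(X,\varepsilon)$ when $m^*(x,\cdot)$ is invertible and suitably regular, and their conclusion lists more general relationships as future work. They claim no rate for this extension.

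We find the best possible exponent for the extension when regularity means H\"older smoothness of order $\beta\ge2$, the design is uniform, and the errors are bounded. Our main contribution is a lower bound. We construct models that are close to the identity map and have constant conditional mean and covariance. Their data cannot be distinguished from uniform noise, yet they call for different decisions. We then match this bound. The key step is to show that residuals which are approximately independent of the covariates are useful for optimization even when they are far from the true errors.

Existing rates for~\eqref{eq:sp} rely on other kinds of regularity. Wang et al.~\cite{WHH} obtain the exponent $1/(d+2)$ for kernel-weighted SAA when the objective is Lipschitz in $x$. Hong et al.~\cite{HHL} obtain rates from smoothness of the objective or of the conditional density, and prove a lower bound for nonnegative covariate-based weights. In our setting the objective need only be Lipschitz in $x$, a density need not exist, and the lower bound covers all decision rules. The closest minimax theory we know is that of Tang and Yang~\cite{TY}, who estimate entire conditional distributions with smooth densities on manifolds. Their rates contain a term of the form $n^{-\beta/(d+p)}$, which comes from estimating a support that moves with $x$. Our hard instances have a fixed, known support and require only one binary decision.

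Fitting an invertible model by minimizing the dependence between residuals and covariates goes back to Manski~\cite{Manski} and Brown and Wegkamp~\cite{BW}. Dance and Bloem-Reddy~\cite{DB} estimate transports between conditional distributions without modeling the errors, and establish asymptotics for parametric families. We borrow this principle, and analyze it nonparametrically and without identifiability.

\paragraph{Notation.}
Let $D:=d+p$, $k:=\lceil\beta\rceil$, $\X:=[-1,1]^d$, and $B_R:=[-R,R]^p$. We write $\norm{\cdot}$ and $\norm{\cdot}_\infty$ for the Euclidean and maximum norms, and $P\varphi$ for $\int\varphi\,dP$. The H\"older norm $\norm{u}_{\beta,U}$ is the maximum, over the components of $u$, of the suprema on $U$ of the partial derivatives of order at most $k-1$ and the $(\beta-k+1)$-H\"older constants of those of order $k-1$. For a map $m(x,e)$, we write $m_x:=m(x,\cdot)$, $m^{-1}(x,y):=m_x^{-1}(y)$, and $\id(x,e):=e$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $n$.

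\section{Residuals-based approximations with invertible error models}

\subsection{Framework and approximations}

Fix $\beta\ge2$, $M\ge2$, and the dimensions $d,p,d_z\ge1$. Let $\M$ be the set of maps $m:\X\times\R^p\to\R^p$ such that every $m_x$ is a bijection and
\[
\norm{m}_{\beta,\X\times B_R}\le MR,\qquad \norm{m^{-1}}_{\beta,\X\times B_R}\le MR,\qquad\forall R\ge1.
\]
For large enough $M$, this class contains the map $f^*(x)+Q^*(x)e$ of~\cite{KBL21} whenever $f^*$, $Q^*$, and $[Q^*]^{-1}$ are $\beta$-H\"older.

\begin{assumption}\label{a:data}
The observations $\{(x^i,y^i)\}_{i=1}^n$ are i.i.d.\ copies of $(X,Y)$, where $X$ is uniform on $\X$ and $Y=m^*(X,\varepsilon)$ for an unknown $m^*\in\M$. The errors $\varepsilon$ are independent of $X$, have mean zero, and take values in $B_1$. Their distribution $P_\varepsilon$ is otherwise arbitrary and unknown.
\end{assumption}

\begin{assumption}\label{a:cost}
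The set $\Z\subseteq[0,1]^{d_z}$ is nonempty and compact, and $\abs{c(z,y)-c(\bar z,\bar y)}\le\norm{z-\bar z}+\norm{y-\bar y}$ for all $z,\bar z\in\Z$ and $y,\bar y\in\R^p$.
\end{assumption}

We take the covariate value of interest to be $x=0$. Let $g(z):=\E[c(z,m^*_0(\varepsilon))]$ and $v^*:=\min_{z\in\Z}g(z)$. The minimax regret is
\[
\Reg_n:=\sup_{(\Z,c)}\ \inf_{\hat z}\ \sup_{(m^*,P_\varepsilon)}\ \E[g(\hat z)-v^*].
\]
The suprema range over Assumptions~\ref{a:cost} and~\ref{a:data}. The infimum ranges over all, possibly randomized, decision rules, which may use $\Z$, $c$, $\beta$, and $M$.

Given an estimate $\hat m$, the natural extension of the ER-SAA uses the scenarios $\hat m_0(\hat m_{x^i}^{-1}(y^i))$. The analysis in~\cite{KBL21} proceeds by bounding their mean deviation from the full-information scenarios $m^*_0(\varepsilon^i)$.

\begin{remark}\label{r:ident}
This mean deviation cannot be controlled throughout $\M$. Let $p=2$, let $\varepsilon$ be uniform on the unit disk, and let $m^*_x$ be either the identity or the rotation by the angle $x_1/10$. The data have the same distribution in both cases, but the full-information scenarios differ by a positive constant on average.
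\end{remark}

\subsection{Theoretical results}

Define
\[
\gamma_0:=\frac{\beta}{2\beta+d},\qquad \gamma_1:=\max\Bigl\{\frac1d,\frac\beta D\Bigr\},\qquad\gamma:=\min\{\gamma_0,\gamma_1\}.
\]

\begin{theorem}[{\bf Minimax rate}]\label{t:main}
Under Assumptions~\ref{a:data} and~\ref{a:cost} with $\beta\ge2$, there is a constant $C$ such that, for every $\eta>0$ and all sufficiently large $n$,
\[
n^{-\gamma-\eta}\le\Reg_n\le Cn^{-\gamma}\log^2n.
\]
In particular, the minimax exponent is smaller than $\gamma_0$ if and only if $p>2\beta$ and $d>2\beta/(\beta-1)$.
\end{theorem}

When $m^*$ is known to be affine in the errors, the minimax exponent is $\gamma_0$ for every $p$ (Propositions~\ref{p:reg} and~\ref{p:er}). Any loss of rate is therefore due to nonlinearity in the errors. The next result describes the instances that cause it. Its last part concerns the two-stage mixed-integer program (MIP) with
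\begin{equation}\label{eq:mip}
\Z=\{0,1\},\qquad c(z,y)=-\tfrac z2+\min\{v\ge0:\ v\ge y_1+z-1,\ v\ge-y_1+z-1\},
\end{equation}
which has continuous recourse and satisfies Assumption~\ref{a:cost}.

\begin{theorem}[{\bf Indistinguishable instances}]\label{t:hard}
Let $\beta\ge2$, $p\ge2$, and $\eta>0$. For each sufficiently large $n$, there exist two error distributions $P^+$ and $P^-$ that are admissible in Assumption~\ref{a:data}, and a random map $m\in\M$, with the following properties as $n\to\infty$.
\begin{enumerate}
\item[(a)] We have $m_0=\id$ and $\norm{m^{\pm1}-\id}_{\beta,\X\times\R^p}=o(1)$. Under $(m,P^\pm)$ and for every $x$, the conditional density of $Y$ is between $1/2$ and $3/2$ times the uniform density on $B_1$, the conditional mean is zero, and the conditional covariance is one third of the identity matrix.
\item[(b)] For either sign, the distribution of the $n$ observations, averaged over $m$, is within $o(1)$ in total variation of that of $n$ independent uniform points of $[-1,1]^D$.
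\item[(c)] There is a cost on $\Z=\{0,1\}$, depending on $n$ and satisfying Assumption~\ref{a:cost}, for which every decision rule has regret at least $n^{-\gamma_1-\eta}$ with probability at least $1/2-o(1)$ on one of these instances.
\item[(d)] For the fixed program~\eqref{eq:mip}, the conclusion of (c) holds with $n^{-2\gamma_1-\eta}$ in place of $n^{-\gamma_1-\eta}$.
\end{enumerate}
\end{theorem}

By part (a), the bounds in (c) and (d) persist if the conditional mean and covariance are known exactly. As an example, let $\beta=d=10$ and $p=90$. The minimax exponent is $1/3$ for affine models and $1/10$ for invertible models. Over invertible models, no rule for the MIP~\eqref{eq:mip} has an exponent larger than $1/5$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The lower bound follows from Proposition~\ref{p:reg} and Theorem~\ref{t:hard}(c); note that $\gamma=\gamma_0$ when $p=1$. Propositions~\ref{p:lin} and~\ref{p:er} attain the exponents $\min\{\gamma_0,1/d\}$ and $\min\{\gamma_0,\beta/D\}$, and the larger of these is $\gamma$.
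\end{proof}

\section{Lower bounds on the regret}\label{s:lower}

\subsection{The regression bound}

We first record a standard two-point bound (cf.\ \cite[Chapter~2]{Tsy}).

\begin{proposition}\label{p:reg}
We have $\Reg_n\ge C^{-1}n^{-\gamma_0}$, even if $m^*$ is known to be a location model.
\end{proposition}

\begin{proof}
Let the errors have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Take a smooth function $u$ supported in $\X$ with $u(0)>0$ and H\"older norm at most one. Let $m^\pm_x$ add $\pm b^\beta u(x/b)$ to the first coordinate, where $b\le1$. The square root of the error density is Lipschitz, so the squared Hellinger distance per observation is at most $Cb^{2\beta+d}$. If $b$ is a small multiple of $n^{-1/(2\beta+d)}$, the two samples are within $1/2$ in total variation. For $\Z=\{0,1\}$ and $c(z,y)=\frac z2\operatorname{proj}_{[-2,2]}(y_1)$, we have $g(1)-g(0)=\pm b^\beta u(0)/2$, and the result follows.
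\end{proof}

\subsection{Construction of the instances}

We place a pattern of wavelength $\sigma$ in the error density and displace it by a random volume-preserving map. Informally, two conditions hide the sign of the pattern. If $n\sigma^d\ll1$, no covariate is close enough to $0$ to show the pattern in its original position. If $n\sigma^{D/\beta}\ll1$, the map has more degrees of freedom at amplitude $\sigma$ than there are observations.

\paragraph{Scales.}
Let $\mu:=\min\{D,\beta d\}=\beta/\gamma_1$ and $C_0:=(\beta+1)D$. Fix an integer $J>C_0/\mu$, and let $K:=2JD+D+1$. In the rest of this section, constants may depend on $J$, and $n$ is large. Let $N$ be the smallest odd integer with $N^{J\mu-C_0}\ge n$, and set
\[
L_j:=N^{-j}\ \ (0\le j\le J),\qquad\ell:=L_J,\qquad\sigma:=N^{-\lceil\beta J\rceil-3},\qquad\delta:=n\ell^\mu.
\]
Then
\begin{equation}\label{eq:scales}
\delta\le N^{-C_0},\qquad n^2N^{-K}\le N^{-D-1},\qquad\sigma\le\ell^\beta N^{-3},\qquad\sigma\ge C^{-1}n^{-(\beta J+4)/(J\mu-C_0)}.
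\end{equation}
The last exponent tends to $\gamma_1$ as $J\to\infty$. Checking the two endpoints of the interval also gives
\begin{equation}\label{eq:count}
nL^p(\ell^\beta L^{1-\beta})^d\le\delta,\qquad\forall L\in[\ell,1].
\end{equation}

\paragraph{The error distributions.}
Let $\I_0:=\{[-\frac12,\frac12]\}$. To obtain $\I_{j+1}$, cut each interval of $\I_j$ into $N$ equal parts and keep those contained in its middle half. The members of $\I_j$ have length $L_j$ and are said to have level $j$. Those of level $J$ are called \emph{leaves}. Cut each leaf into parts of length $\sigma$, and call those contained in its middle half \emph{cells}. The cells have total length at least $4^{-J-1}$. Because $N$ is odd, their centers are integer multiples of $\sigma$, and one center is $0$.

Choose $\Psi\in C_c^\infty((-\frac12,\frac12))$ with $\Psi^{(K-2)}(0)\ne0$, scaled so that $\psi:=\Psi^{(K)}$ satisfies $\abs\psi,\abs{\psi'}\le1/2$. For a leaf $I$, define
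\[
\phi_I(t):=\sum_is_i\,\psi(t/\sigma-i),
\]
where $i\sigma$ runs over the centers of the cells in $I$. Within each leaf, the signs $s_i$ form an initial segment of the Rudin--Shapiro sequence. A trigonometric polynomial whose coefficients are the first $q$ terms of this sequence has modulus at most $5\sqrt q$~\cite{Rudin}. Hence the Fourier transform of $\phi_I$ satisfies
\begin{equation}\label{eq:flat}
\sup\abs{\widehat{\phi_I}}\le C\sqrt{\ell\sigma}.
\end{equation}
Let $\phi:=\sum_{I\in\I_J}\phi_I$, and write $e=(e_1,e')$ and $y=(y_1,y')$. We let $P^\pm$ have density
\[
2^{-p}\bigl(1\pm\phi(e_1)\mathbf 1\{\norm{e'}_\infty\le\tfrac12\}\bigr),\qquad e\in B_1.
\]
Both are probability distributions with mean zero, because $\psi$ has $K$ vanishing moments.

\paragraph{The random fields.}
Write $w=(x,y')\in\R^{D-1}$, and let $\partial_2$ denote differentiation in $y_2$. Choose a smooth function $\kappa$ on $\R^{D-1}$, supported in the ball of radius $1/2$, with $\int(\partial_2\kappa)^2=1$. The convolution $Z$ of $\kappa$ with Gaussian white noise is a smooth stationary field. Its restrictions to sets at mutual distance at least one are independent. The field $\partial_2Z$ has unit variance, and its correlation function $\varrho$ satisfies
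\begin{equation}\label{eq:rho}
1-\varrho(v)^2\ge C^{-1}\min\{1,\norm v^2\}.
\end{equation}
Indeed, $\varrho$ is the autocorrelation of a nonzero smooth function with compact support. It therefore has compact support, a negative definite Hessian at $0$, and modulus less than one away from $0$.

For each $I\in\I_j$ and each $0\le j\le J$, independently, let $Z_I$ be a vector of $d$ independent copies of $Z$. With $\zeta(x):=x/\sqrt{1+\norm x^2}$, define
\[
H_I(w):=N^{-1}L_j^{\beta+1}\zeta(x/L_j)^{\rm T}Z_I(w/L_j),\qquad u_I:=\partial_2H_I.
\]
Let $\mathcal E$ be the event that, for every $j$ and $I\in\I_j$, the derivatives of $Z_I$ of order at most $k+2$ are bounded by $N^{1/2}$ on $[-1/L_j,1/L_j]^{D-1}$. By Sobolev embedding, their suprema over a unit cube have finite moments of all orders. The number of cubes and fields is polynomial in $N$, so $\PP(\mathcal E)\to1$.

\paragraph{The random map.}
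Choose smooth cutoffs $\theta_1$ and $\theta_2$ as follows. The first equals one on $[-\frac38,\frac38]$ and is supported in $(-\frac12,\frac12)$. The second equals one near $[-\frac12,\frac12]^{p-1}$ and is supported in $(-1,1)^{p-1}$. Let $a_I$ be the center of $I$, and set
\[
\mathcal H_j(x,y):=\theta_2(y')\sum_{I\in\I_j}\theta_1\bigl((y_1-a_I)/L_j\bigr)H_I(x,y').
\]
Let $\Phi_j(x,\cdot)$ be the time-one flow of the divergence-free vector field $(\partial_{y_2}\mathcal H_j,-\partial_{y_1}\mathcal H_j,0,\dots,0)$. Define
\[
m_x:=\Phi_0(x,\cdot)\circ\dots\circ\Phi_J(x,\cdot).
\]
The random map in Theorem~\ref{t:hard} is $m$ conditioned on $\mathcal E$. Finally, let $\W:=\X\times[-\frac12,\frac12]^{p-1}$ and
\begin{equation}\label{eq:h}
h(y_1,w):=\mathbf 1_\W(w)\sum_{I\in\I_J}\phi_I\Bigl(y_1-\sum_{I'\supseteq I}u_{I'}(w)\Bigr),
\end{equation}
where $I'$ ranges over $I$ and its ancestors. The function $h$ is defined whether or not $\mathcal E$ occurs.

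\begin{lemma}\label{l:map}
On $\mathcal E$, the map $m$ belongs to $\M$ and satisfies Theorem~\ref{t:hard}(a). Under $(m,P^\pm)$, the pair $(X,Y)$ has density $1\pm h$ with respect to the uniform distribution $\nu$ on $[-1,1]^D$.
\end{lemma}

\begin{proof}
In the variables $(x,y)/L_j$, the $j$th vector field has $C^{k+1}$ norm at most $CN^{-1/2}L_j^{\beta-1}$. By the variational equations and Gr\"onwall's inequality, its flows at times $\pm1$ differ from the identity by at most $CN^{-1/2}L_j^{\beta-1}$ in $C^k$. In the original variables,
\[
\abs{\partial^\alpha(\Phi_j^{\pm1}-\id)}\le CN^{-1/2}L_j^{\beta-\abs\alpha},\qquad\abs\alpha\le k.
\]
Interpolating between orders $k-1$ and $k$ bounds the H\"older norm of $\Phi_j^{\pm1}-\id$ by $CN^{-1/2}$. The same bound holds for $m^{\pm1}-\id$, because the number of factors is fixed. Thus $m\in\M$. Since $\zeta(0)=0$, we have $m_0=\id$.

Each $m_x$ preserves Lebesgue measure and is the identity outside $B_1$. The conditional density of $Y$ is therefore the error density composed with $m_x^{-1}$. Let $I\in\I_j$, and suppose that $y_1$ is in the middle half of $I$ and $\norm{y'}_\infty\le1/2$. Since $\abs{u_I}\le L_j/8$ on $\W$, the flow starting at $y$ remains where both cutoffs equal one. Hence
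\[
\Phi_j(x,y)=(y_1+u_I(x,y'),\,y').
\]
The new first coordinate lies in $I$, and so in the middle half of the parent of $I$ if $j\ge1$. Applying this for $j=J,\dots,0$ shows that $m_x$ shifts the pattern on a leaf $I$ by $\sum_{I'\supseteq I}u_{I'}$. This gives the density $1\pm h$, with $\abs h\le1/2$. Finally, $\int y_1^ih(y_1,w)\,dy_1=0$ for $0\le i<K$, so the conditional mean and covariance are those of the uniform distribution on $B_1$.
\end{proof}

\subsection{An exponential moment bound}

The following estimate is the core of the lower bound.

\begin{proposition}\label{p:exp}
Uniformly over deterministic measurable functions $F:\R\times\W\to[-1,1]$,
\[
\E\exp\Bigl(n\int Fh\,dy_1\,dw\Bigr)\le1+o(1).
\]
\end{proposition}

We prove it by integrating out the fields one level at a time, an approach familiar from multiscale treatments of the sine-Gordon model~\cite{BGN}. We need two lemmas.

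\begin{lemma}\label{l:gauss}
Let $\chi$ be a sum of at most $\lambda/\ell$ translates of leaf patterns $\phi_I$. For a measurable $F:\R\to[-1,1]$, let $G(t):=\int F(y)\chi(y-t)\,dy$. If $\xi$ is Gaussian with any mean and standard deviation $s>0$, then
\[
\abs G\le\lambda,\qquad\abs{\E G(\xi)}\le C\lambda(\sigma/s)^K,\qquad\E G(\xi)^2\le C\lambda^2\sigma(1/\ell+1/s).
\]
\end{lemma}

\begin{proof}
By the triangle and Minkowski inequalities, it suffices to treat one leaf with $\lambda=\ell$. The first bound is immediate. For the second, integrate by parts $K$ times. This shows that the convolution of $\psi(\cdot/\sigma)$ with the density of $\xi$ has $L^1$ norm at most $C\sigma(\sigma/s)^K$. A leaf has at most $\ell/\sigma$ cells.

For the third bound, partition $\R$ into intervals of length $s$. On each of them, $G$ depends only on the restriction of $F$ to an interval of length $s+\ell$. By Plancherel's theorem and~\eqref{eq:flat}, the integral of $G^2$ over each interval is at most $C\ell\sigma(s+\ell)$. The suprema of the density of $\xi$ over these intervals sum to at most $C/s$.
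\end{proof}

\begin{lemma}\label{l:color}
Suppose finitely many random variables $\xi_T$ can be split into $S$ classes, each consisting of independent variables, and $S\abs{\xi_T}\le1$. Then
\[
\E\exp\Bigl(\sum_T\xi_T\Bigr)\le\exp\Bigl(\sum_T\E\xi_T+S\sum_T\E\xi_T^2\Bigr).
\]
\end{lemma}

\begin{proof}
H\"older's inequality bounds the left-hand side by $\prod_T(\E e^{S\xi_T})^{1/S}$. Now use $e^t\le1+t+t^2$ for $\abs t\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exp}]
All $o(1)$ terms below are deterministic and uniform in $F$.

\smallskip\noindent\emph{Step 1: Reduction to a shell.}
Since $\int\abs h\,dy_1\le1$, the region $\norm x_\infty<\ell^\beta$ contributes at most $Cn\ell^{\beta d}\le C\delta=o(1)$ to the exponent. The rest of $\W$ is the union of at most $\beta J+1$ shells
\[
\W_b:=\{w\in\W:\ b\le\norm x_\infty<Nb\},\qquad b\in\{\ell^\beta,N\ell^\beta,N^2\ell^\beta,\dots\},\quad b\le1.
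\]
Fix a shell, and let $\Lambda:=n\int_{\R\times\W_b}Fh$. By H\"older's inequality, it suffices to show that $\E e^{a\Lambda}\le1+o(1)$ for each fixed $a>0$.

Set $b_j:=\min\{b,L_j\}$ and $A_j:=b_jL_j^{\beta-1}$. The sequence $A_j$ is decreasing, with $A_0\ge\ell^\beta\ge A_J$ and $A_j\le N^\beta A_{j+1}$. Let $q$ be the largest index with $A_q\ge\ell^\beta$, and put $\lambda:=L_q$. Then $A_q\le N^\beta\ell^\beta$, so~\eqref{eq:count} gives
\begin{equation}\label{eq:base}
n\lambda^pb_q^d\le N^{\beta d}\delta.
\end{equation}
Because $\norm{\zeta(x)}\ge\frac12\min\{1,\norm x\}$, the standard deviation of $u_I(w)$ satisfies
\begin{equation}\label{eq:sd}
\operatorname{sd}(u_I(w))\ge\frac{A_j}{2N}\ge N\sigma,\qquad\forall w\in\W_b,\ I\in\I_j,\ j\le q.
\end{equation}

\smallskip\noindent\emph{Step 2: Tiles.}
For $j\le q$, let $\F_j$ be generated by the fields of levels less than $j$ together with those of levels greater than $q$. A \emph{tile} of level $j$ is a pair $T=(I,Q)$, where $I\in\I_j$ and $Q$ is a cube of the standard grid of mesh $L_j$ in $\R^{D-1}$ that meets $\W_b$. Tiles are nested by inclusion. Each has at most $N^D$ children, there are at most $3^{D-1}$ of level zero, and
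\begin{equation}\label{eq:vol}
\operatorname{vol}(Q\cap\W_b)\le(2Nb_j)^dL_j^{p-1}.
\end{equation}
Color the tiles of level $j$ with $S:=2^{D-1}$ colors according to the parities of the coordinates of $Q$ in the grid. For tiles of the same color, the restrictions $u_I|_Q$ are independent of each other and of $\F_j$.

For $I\in\I_q$, define
\[
G_{I,w}(t):=\int F(y_1,w)\sum_{I'\in\I_J,\ I'\subseteq I}\phi_{I'}\Bigl(y_1-t-\sum_{I'\subseteq I''\subsetneq I}u_{I''}(w)\Bigr)dy_1,\qquad U_I:=\sum_{I'\supseteq I}u_{I'}.
\]
Given $\F_0$, the function $G_{I,w}$ is deterministic and Lemma~\ref{l:gauss} applies to it. We have $\Lambda=\sum_T\Lambda_T$, where the sum is over tiles $T=(I,Q)$ of level $q$ and
\[
\Lambda_T:=n\int_{Q\cap\W_b}G_{I,w}(U_I(w))\,dw.
\]
Lemma~\ref{l:gauss} and inequalities~\eqref{eq:scales} and~\eqref{eq:base}--\eqref{eq:vol} give
\begin{equation}\label{eq:first}
\abs{\Lambda_T}\le CN^{(\beta+1)d}\delta=o(1),\qquad\sum_T\bigl\lvert\E[\Lambda_T\mid\F_q]\bigr\rvert\le CnN^{-K}=o(1).
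\end{equation}
For a tile $T$ of level $j\le q$, let
\[
V_T:=\sum_{T'}\E[\Lambda_{T'}^2\mid\F_j],
\]
where $T'$ ranges over the tiles of level $q$ contained in $T$. We claim that, for every realization of the fields,
\begin{equation}\label{eq:V}
V_T\le CN^{-D-1}.
\end{equation}

\smallskip\noindent\emph{Step 3: Second moments.}
Let $T=(I,Q)$ have level $j$. Abbreviate $L:=L_j$, $A:=A_j$, $\bar b:=b_j$, and $r:=\ell^\beta/A\le1$, so that $\bar br=\ell^\beta L^{1-\beta}$. Condition on all fields except $Z_I$. For a tile $T'=(I',Q')$ of level $q$ in $T$, the conditional expectation of $\Lambda_{T'}^2$ is $n^2$ times the integral over $w,\tilde w\in Q'\cap\W_b$ of
\begin{equation}\label{eq:kernel}
\E\bigl[G_{I',w}(U_{I'}(w))\,G_{I',\tilde w}(U_{I'}(\tilde w))\bigr].
\end{equation}
Here $U_{I'}$ equals $u_I$ plus a function fixed by the conditioning.

Let $s$ be the conditional standard deviation of $u_I(\tilde w)$ given $u_I(w)$. If $s\ge N\sigma$, condition on $u_I(w)$ and use the first two bounds in Lemma~\ref{l:gauss}. They show that~\eqref{eq:kernel} is at most $C\lambda^2N^{-K}$ in absolute value. Such pairs contribute at most $Cn^2N^{-K}$ to $V_T$.

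Now suppose that $s<N\sigma$. By the Cauchy--Schwarz inequality, the third bound in Lemma~\ref{l:gauss}, and~\eqref{eq:sd}, the absolute value of~\eqref{eq:kernel} is at most
\[
C\lambda^2\sigma(1/\ell+2N/A)\le C\lambda^2(\ell^{\beta-1}+r).
\]
We next bound the volume of these pairs. Let $\vartheta$ be the angle between $x$ and $\tilde x$. The correlation of $u_I(w)$ and $u_I(\tilde w)$ is $\varrho\cos\vartheta$, where $\varrho:=\varrho((w-\tilde w)/L)$. Therefore
\[
\Bigl(\frac A{2N}\Bigr)^2\max\{\sin^2\vartheta,\ 1-\varrho^2\}\le s^2<\Bigl(\frac{\ell^\beta}{N^2}\Bigr)^2.
\]
It follows that $\sin\vartheta\le2r/N$ and, by~\eqref{eq:rho}, that $\norm{w-\tilde w}\le Lr$.

Fix $w$. Since $\norm{\tilde x}\le\sqrt dNb$, the point $\tilde x$ is within $C\min\{b,L\}r=C\bar br$ of the line $\R x$. Its position along this line lies in an interval of length at most $CN\min\{b,Lr\}$. Thus $\tilde w$ lies in a set of volume at most
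\[
CN(\bar br)^{d-1}\min\{b,Lr\}(Lr)^{p-1}.
\]
There are at most $L/\lambda$ choices of $I'$. Using~\eqref{eq:vol}, we obtain
\begin{equation}\label{eq:Pi}
V_T\le CN^{d+1}\Pi+Cn^2N^{-K},\qquad\Pi:=n^2\lambda L^p\bar b^d(\bar br)^{d-1}\min\{b,Lr\}(Lr)^{p-1}(\ell^{\beta-1}+r).
\end{equation}

\smallskip\noindent\emph{Step 4: Bounding $\Pi$.}
First suppose that $b<\ell$. Then $\bar b=b_q=b$ and $A\le\ell$, so $\ell^{\beta-1}\le r$. Because $\beta\ge2$,
\[
Lr=\frac{\ell^\beta}{bL^{\beta-2}}\le\frac{\ell^\beta}{b\lambda^{\beta-2}}=\frac{\lambda\ell^\beta}{A_q}\le\lambda.
\]
Using $\min\{b,Lr\}\le b$ and then~\eqref{eq:base} and~\eqref{eq:count}, we get
\[
\Pi\le2\,(n\lambda^pb^d)\,\bigl(nL^p(br)^d\bigr)\le2N^{\beta d}\delta^2.
\]

Next suppose that $b\ge\ell$. Then $\lambda=\ell\le\bar b\le L\le1$, and $\lambda(\ell^{\beta-1}+r)=r(A+\ell)\le2\bar br$. Using $\min\{b,Lr\}\le Lr$, we get
\[
\Pi\le2n^2L^p\bar b^d(\bar br)^d(Lr)^p=2n^2\,\ell^{\beta D}\,\bar b^{\,d-p}L^{2p-(\beta-1)D}.
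\]
The logarithm of the right-hand side is affine in $(\log\bar b,\log L)$. Its maximum is therefore attained at $(\bar b,L)=(\ell,\ell)$, $(\ell,1)$, or $(1,1)$. The corresponding values are
\[
2n^2\ell^{2D},\qquad2n^2\ell^{\beta d+d+(\beta-1)p},\qquad2n^2\ell^{\beta D}.
\]
Each is at most $2\delta^2$ because $\beta\ge2$.

In both cases, $N^{d+1}\Pi\le2N^{(\beta+1)d+1-2C_0}\le2N^{-D-1}$. Together with~\eqref{eq:scales} and~\eqref{eq:Pi}, this proves~\eqref{eq:V}.

\smallskip\noindent\emph{Step 5: Integration over the levels.}
Apply Lemma~\ref{l:color} conditionally on $\F_q$. By~\eqref{eq:first},
\[
\E[e^{a\Lambda}\mid\F_q]\le\exp\Bigl(o(1)+Sa^2\sum_{T\text{ of level }q}V_T\Bigr).
\]
Let $1\le j\le q$, and fix $a'>0$. For a tile $T=(I,Q)$ of level $j-1$, let $\xi_T$ be $a'$ times the sum of $V_{T'}$ over the children $T'$ of $T$. Given $\F_{j-1}$, this variable depends only on $u_I|_Q$, and its mean is $a'V_T$. By~\eqref{eq:V}, we have $0\le\xi_T\le C/N$, and hence $S\xi_T^2\le\xi_T$. Lemma~\ref{l:color} gives
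\[
\E\Bigl[\exp\Bigl(a'\sum_{T\text{ of level }j}V_T\Bigr)\Bigm|\F_{j-1}\Bigr]\le\exp\Bigl(2a'\sum_{T\text{ of level }j-1}V_T\Bigr).
\]
After $q\le J$ such steps, the coefficient is at most $2^JSa^2$, and only the boundedly many tiles of level zero remain. Their total is $o(1)$ by~\eqref{eq:V}. Thus $\E e^{a\Lambda}\le1+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:hard}}

Part (a) is Lemma~\ref{l:map}. For part (b), we use the second-moment method for mixtures~\cite{IS}. Let $\bar P^\pm$ be the distribution of the data averaged over $m$, and let $(\tilde h,\tilde{\mathcal E})$ be an independent copy of $(h,\mathcal E)$. Then
\[
1+\chi^2(\bar P^\pm,\nu^{\otimes n})=\E\Bigl[\Bigl(1+\int h\tilde h\,d\nu\Bigr)^n\Bigm|\mathcal E\cap\tilde{\mathcal E}\Bigr]\le\frac1{\PP(\mathcal E)}\sup_{\abs F\le1}\E\exp\Bigl(n\int Fh\,dy_1\,dw\Bigr).
\]
For the inequality, we used $1+t\le e^t$, conditioned on $\tilde h$, and took $F=2^{-D}\tilde h$. The right-hand side is at most $1+o(1)$ by Proposition~\ref{p:exp}, which proves (b).

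Since $m_0=\id$, the distribution of $Y$ given $X=0$ is $P^\pm$. For part (c), take $c(z,y):=z\sigma\phi(y_1)$, which satisfies Assumption~\ref{a:cost}. Then
\[
g(1)-g(0)=\pm2^{-p}\sigma\int\phi^2,\qquad\int\phi^2\ge4^{-J-1}\int\psi^2.
\]
For part (d), the cost~\eqref{eq:mip} satisfies $c(0,y)=0$ and $c(1,y)=\abs{y_1}-1/2$ on $B_1$. The function $\abs t$ is affine on every cell except the one centered at $0$. Therefore
\[
g(1)-g(0)=\pm2^{-p}\int\abs t\phi(t)\,dt=\pm2^{1-p}s_0\Psi^{(K-2)}(0)\,\sigma^2.
\]
In both cases, the optimal decision determines the sign of $P^\pm$. By (b), the probabilities that a rule chooses the wrong decision under $\bar P^+$ and under $\bar P^-$ sum to at least $1-o(1)$. On some instance it therefore errs with probability at least $1/2-o(1)$. The resulting regret is at least $\sigma/C$ in (c) and $\sigma^2/C$ in (d). Choosing $J$ large in~\eqref{eq:scales} completes the proof.\qed

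\section{Approximations that attain the lower bound}

Notation introduced in Section~\ref{s:lower} is not used here. Constants depend only on $\beta$, $M$, and the dimensions, and $n$ is large.

\subsection{Decomposing the cost}

Let $\Z_n$ be a $1/n$-net of $\Z$ with at most $Cn^{d_z}$ points. If $\hat z$ minimizes an estimate $\hat g$ over $\Z_n$, then
\[
g(\hat z)-v^*\le2\max_{z\in\Z_n}\abs{\hat g(z)-g(z)}+1/n.
\]
It therefore suffices to estimate $g$ uniformly on $\Z_n$.

Let $h_z:=c(z,\cdot)-c(z,0)$. Let $h_z^\sigma$ be its convolution with a fixed smooth probability density supported in the unit ball, rescaled to radius $\sigma$. Given a decreasing geometric sequence $1\ge\sigma_0>\dots>\sigma_J$ with fixed first term and ratio, define
\[
\varphi_{z,0}:=h_z^{\sigma_0},\qquad\varphi_{z,j}:=h_z^{\sigma_j}-h_z^{\sigma_{j-1}}\quad(1\le j\le J).
\]
Since $h_z$ is Lipschitz,
\begin{equation}\label{eq:pieces}
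\Bigl\lvert h_z-\sum_{j=0}^J\varphi_{z,j}\Bigr\rvert\le\sigma_J,\qquad\abs{\partial^\alpha\varphi_{z,j}}\le C\sigma_j^{1-\abs\alpha}\quad(1\le\abs\alpha\le k).
\end{equation}
We also have $\abs{\varphi_{z,j}}\le C\sigma_j$, everywhere if $j\ge1$ and on any fixed bounded set if $j=0$.

Fix a bounded function $\omega$, supported in $\X$, such that $\E[\omega(X)\pi(X)]=\pi(0)$ for all polynomials $\pi$ of degree less than $k$. For $b\le1$, the weight $\omega_b:=b^{-d}\omega(\cdot/b)$ has the same property. Suppose $nb^d\ge1$ and the functions $\{G_z\}_{z\in\Z_n}$ are bounded by $A$ on the support of $(X,Y)$. Bernstein's inequality and a union bound give
\begin{equation}\label{eq:bern}
\E\max_{z\in\Z_n}\Bigl\lvert\frac1n\sum_{i=1}^n\omega_b(x^i)G_z(x^i,y^i)-\E[\omega_b(X)G_z(X,Y)]\Bigr\rvert\le\frac{CA\log n}{\sqrt{nb^d}}.
\end{equation}

\begin{lemma}\label{l:poly}
Let $\varphi=\varphi_{z,j}$, $\sigma=\sigma_j$, and $0<\ell^\beta\le\sigma$. Suppose $\xi:[-\ell,\ell]^d\to\R^p$ has H\"older norm at most $C$ and satisfies $\norm{\xi(x)-\xi(0)}\le C\sigma$. Then there is a polynomial $\pi$ of degree less than $k$ such that
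\[
\abs{\varphi(\xi(x))-\pi(x)}\le C\sigma(\norm x/\ell)^\beta,\qquad\forall x\in[-\ell,\ell]^d.
\]
\end{lemma}

\begin{proof}
Let $\xi_0$ be the Taylor polynomial of $\xi$ at $0$ of degree $k-1$. Then $\norm{\xi(x)-\xi_0(x)}\le C\norm x^\beta\le C\sigma(\norm x/\ell)^\beta$. The polynomial $\xi_0-\xi(0)$ is thus bounded by $C\sigma$ on the cube, so its derivatives of order $i$ are bounded by $C\sigma\ell^{-i}$ there. By~\eqref{eq:pieces} and the chain rule, the derivatives of $\varphi\circ\xi_0$ of order $k$ are bounded by $C\sigma\ell^{-k}$. Let $\pi$ be its Taylor polynomial of degree $k-1$, and use $k\ge\beta$ and the Lipschitz continuity of $\varphi$.
\end{proof}

\subsection{An approximation without residuals}

Our first approximation uses the standard multilevel device of estimating each scale of a function separately (cf.\ \cite{Giles,TY}). Take $\sigma_j:=2^{-j}$, and let $J$ be the largest index with $n\sigma_J^d\ge1$. Define
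\[
b_j:=\sigma_j(n\sigma_j^d)^{-1/(2\beta+d)},\qquad\hat g(z):=c(z,0)+\sum_{j=0}^J\frac1n\sum_{i=1}^n\omega_{b_j}(x^i)\varphi_{z,j}(y^i).
\]

\begin{proposition}\label{p:lin}
Under Assumptions~\ref{a:data} and~\ref{a:cost}, we have $\E\max_{z\in\Z_n}\abs{\hat g(z)-g(z)}\le Cn^{-\min\{\gamma_0,1/d\}}\log^2n$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:poly} to $\xi=m^*(\cdot,e)$ with $\ell=\sigma_j$, and average over $e$. This bounds the bias of the $j$th term by $C\sigma_j(b_j/\sigma_j)^\beta$. Together with~\eqref{eq:bern}, it bounds the expected maximal error of that term by
\[
C\sigma_j(n\sigma_j^d)^{-\gamma_0}\log n\le C\max\{n^{-\gamma_0},n^{-1/d}\}\log n.
\]
The inequality holds because the left-hand side is monotone in $\sigma_j\in[n^{-1/d},1]$. There are at most $C\log n$ terms, and the remainder in~\eqref{eq:pieces} is at most $2n^{-1/d}$.
\end{proof}

\subsection{A locally weighted ER-SAA}

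By splitting the data, we may assume that we have two independent samples of size $n$; this affects only the constants. Set
\[
D_*:=d+\max\{p,2\beta\},\qquad b:=n^{-1/D_*},\qquad\ell_j:=\frac{2^{-j}}{(k+1)^2},\qquad\sigma_j:=\ell_j^\beta.
\]
Let $J$ be the largest index with $\ell_J\ge b$, and let $\X_j:=[-(k+1)\ell_j,(k+1)\ell_j]^d$.

A candidate $m\in\M$ converts an observation $(x,y)$ into the scenario $T^m_x(y):=m_0(m_x^{-1}(y))$. All observed responses and all such scenarios lie in $B_R$, where $R:=M^3$. Let $\mathcal S_j$ be the set of maps $S:\X_j\times B_R\to\R^p$ with H\"older norm at most $M'$. The constant $M'$ is specified in the proof of Lemma~\ref{l:stab}.

For an independent copy $(X',Y')$ of $(X,Y)$ and $1\le j\le J$, define
\begin{equation}\label{eq:Delta}
\Delta_j(m):=\sup_{z,A,S}\Bigl\lvert\E\Bigl[\mathbf 1_A(X)\bigl\{\varphi_{z,j}(S(X,T^m_X(Y)))-\varphi_{z,j}(S(X,T^m_{X'}(Y')))\bigr\}\Bigm|X,X'\in\X_j\Bigr]\Bigr\rvert.
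\end{equation}
The supremum is over $z\in\Z_n$, axis-parallel cubes $A\subseteq\X_j$, and $S\in\mathcal S_j$. Since $T^{m^*}_X(Y)=m^*_0(\varepsilon)$ is independent of $X$, we have $\Delta_j(m^*)=0$.

Group the observations of the first sample that fall in $\X_j$ into consecutive disjoint pairs. Let $\hat\Delta_j(m)$ be~\eqref{eq:Delta} with the expectation replaced by the average over these pairs, or zero if there are none. Choose $\hat m$ to minimize $\sum_{j=1}^J\hat\Delta_j(m)$ over $\M$ to within $1/n$. This criterion is Lipschitz in $T^m$ for the supremum norm on $\X\times B_R$, so a measurable choice can be made from a countable dense subset. Using the second sample, define
\begin{equation}\label{eq:ersaa}
\hat g^{ER}(z):=c(z,0)+\frac1n\sum_{i=1}^n\omega_b(x^i)\,h_z\bigl(T^{\hat m}_{x^i}(y^i)\bigr).
\end{equation}

\begin{proposition}\label{p:er}
Under Assumptions~\ref{a:data} and~\ref{a:cost},
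\[
\E\max_{z\in\Z_n}\abs{\hat g^{ER}(z)-g(z)}\le Cn^{-\min\{\gamma_0,\beta/D\}}\log^{3/2}n.
\]
If $m^*_x$ is known to be affine for every $x$, a modification of this estimate attains $Cn^{-\gamma_0}\log^{3/2}n$ for every $p$.
\end{proposition}

For $m\in\M$, let $U_x:=T^m_x\circ m^*_x$, and let $P_x$ be the distribution of $U_x(\varepsilon)$. Thus $P_x$ is the conditional distribution of the scenario given $X=x$. Whatever the candidate $m$, the distribution $P_0$ is the true distribution of $Y$ given $X=0$.

The next lemma takes the place of the mean deviation bound in~\cite{KBL21}. It shows that approximate independence makes $P_x$ depend smoothly on $x$, up to a small error. Its proof uses iterated differences in a noncommutative group, as in the theory of polynomial mappings of groups~\cite{Leibman}.

\begin{lemma}\label{l:stab}
For every $m\in\M$, $z\in\Z_n$, and $1\le j\le J$, there is a polynomial $\pi$ of degree less than $k$ such that
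\[
\abs{P_t\varphi_{z,j}-\pi(t)}\le C\bigl(\Delta_j(m)+\norm t^\beta\bigr),\qquad\forall t\in[-\ell_j,\ell_j]^d.
\]
\end{lemma}

\begin{proof}
Abbreviate $\varphi:=\varphi_{z,j}$ and $\ell:=\ell_j$. Let $\bar P$ be the average of $P_x$ over $x\in\X_j$. Definition~\eqref{eq:Delta} gives
\begin{equation}\label{eq:swap}
\Bigl\lvert\frac1{\operatorname{vol}(A)}\int_A(P_x-\bar P)(\varphi\circ S_x)\,dx\Bigr\rvert\le(k+1)^d\Delta_j(m)
\end{equation}
for every $S\in\mathcal S_j$ and every axis-parallel cube $A\subseteq\X_j$ with side at least $2\ell$.

Define $W_0(t):=U_t$ and, for $1\le i\le k$,
\[
W_i(t;s_1,\dots,s_i):=W_{i-1}(t;s_1,\dots,s_{i-1})\circ W_{i-1}(t+s_i;s_1,\dots,s_{i-1})^{-1}.
\]
The map $W_k$ is a composition of boundedly many of the maps $m_a^{\pm1}$ and $(m^*_a)^{\pm1}$. Its H\"older norm is therefore at most $C$, jointly in $t,s_1,\dots,s_k\in[-\ell,\ell]^d$ and $y\in B_R$. Moreover, $W_k$ is the identity whenever some $s_i$ vanishes. Every monomial of degree less than $k$ in $(s_1,\dots,s_k)$ omits at least one block $s_i$. Consequently, the Taylor polynomial of $W_k(t;s_1,\dots,s_k)(y)-y$ of degree $k-1$ in these variables at zero vanishes. Writing $W_{t,s}:=W_k(t;s,\dots,s)$, we obtain
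\begin{equation}\label{eq:small}
\norm{W_{t,s}(y)-y}\le C\ell^\beta=C\sigma_j,\qquad\forall t,s\in[-\ell,\ell]^d,\ y\in B_R.
\end{equation}

By induction, $W_k$ is an alternating product in which each subset sum of $s_1,\dots,s_k$ occurs in exactly one factor, and the empty sum occurs in the first factor. Hence
\[
W_{t,s}=U_{a_0}\circ U_{a_1}^{-1}\circ U_{a_2}\circ\dots\circ U_{a_{2^k-1}}^{-1},\qquad a_q=t+n_qs,
\]
where $n_0=0$ and $1\le n_q\le k$ for $q\ge1$. Let $\Psi_0:=\varphi$ and $\Psi_r:=\Psi_{r-1}\circ U_{a_{2r-2}}\circ U_{a_{2r-1}}^{-1}$ for $1\le r\le2^{k-1}$. By the definition of $P_x$,
\begin{equation}\label{eq:peel}
P_{a_{2r-2}}\Psi_{r-1}=P_{a_{2r-1}}\Psi_r.
\end{equation}

Now fix $t\in[-\ell,\ell]^d$, and let $s$ be uniform on $[-\ell,\ell]^d$. For $q\ge1$, the point $x=a_q$ is uniform on a cube in $\X_j$ with side at least $2\ell$. Substituting $s=(x-t)/n_q$ writes $\Psi_r$ as $\varphi\circ S_x$. The map $S$ is defined for all $x\in\X_j$, because every index $a_i$ then has maximum norm at most $(1+k(k+2))\ell\le1$. Its H\"older norm is bounded by a constant depending only on $\beta$, $M$, $d$, and $p$. We take $M'$ to be this constant. Inequality~\eqref{eq:swap} yields
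\begin{equation}\label{eq:swap2}
\bigl\lvert\E_s[(P_{a_q}-\bar P)\Psi_r]\bigr\rvert\le C\Delta_j(m),\qquad\forall q\ge1,\ r\ge1.
\end{equation}
Start from $P_t\varphi=P_{a_0}\Psi_0=P_{a_1}\Psi_1$. After averaging over $s$, use~\eqref{eq:swap2} twice to replace $P_{a_1}$ by $\bar P$ and then by $P_{a_2}$. Apply~\eqref{eq:peel} again, and continue in this way to the last factor. We obtain
\[
\bigl\lvert P_t\varphi-\E_s[\bar P(\varphi\circ W_{t,s})]\bigr\rvert\le C\Delta_j(m).
\]
By~\eqref{eq:small} and Lemma~\ref{l:poly}, each function $t\mapsto\varphi(W_{t,s}(y))$ is within $C\norm t^\beta$ of a polynomial of degree less than $k$. Averaging these polynomials over $s$ and $y\sim\bar P$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:er}]
We first bound $\Delta_j(\hat m)$. The number $n_j$ of pairs in $\X_j$ is at least $n\ell_j^d/C$, except with probability at most $\exp(-nb^d/C)\le Cb^\beta$. Conditionally on $n_j$, the pairs are i.i.d.

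The functions averaged in~\eqref{eq:Delta} are bounded by $C\sigma_j$. They are Lipschitz in $S$ and $T^m$ for the supremum norm on $\X_j\times B_R$, and both of these maps have bounded H\"older norms. Let $b^\beta\le\epsilon\le C\sigma_j$. Cover $\X_j\times B_R$ by at most $C\ell_j^d\epsilon^{-D/\beta}$ cubes with side of order $\epsilon^{1/\beta}$, and round the Taylor coefficients of $S$ and $T^m$ on each cube. There are also at most $Cn^{d_z}$ choices of $z$, and the cubes $A$ select at most $(n+1)^{2d}$ subsets of the sample. Since $\ell_j^d\epsilon^{-D/\beta}\ge1/C$, the logarithm of the empirical covering number at radius $\epsilon$ is at most
\[
C\ell_j^d\epsilon^{-D/\beta}\log n.
\]

We use symmetrization and Dudley's entropy bound in the following form~\cite[Chapter~5]{Wain}. Suppose a class is bounded by $A$ and its empirical $L^2$ covering numbers are at most $\mathcal N(\epsilon)$. For $q$ i.i.d.\ observations and any $0<a\le A$, its expected uniform deviation is at most $C\bigl(a+\int_a^{2A}\sqrt{\log\mathcal N(\epsilon)/q}\,d\epsilon\bigr)$. Because $D_*\ge D$ and $D_*>2\beta$, this gives
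\[
\E\sup_{m\in\M}\abs{\hat\Delta_j(m)-\Delta_j(m)}\le Cb^\beta+C\sqrt{\frac{\log n}n}\int_{b^\beta}^\infty\epsilon^{-D_*/(2\beta)}\,d\epsilon\le Cb^\beta\sqrt{\log n}.
\]
Since $\Delta_j(m^*)=0$ and $J\le C\log n$, the choice of $\hat m$ implies
\begin{equation}\label{eq:sumDelta}
\E\sum_{j=1}^J\Delta_j(\hat m)\le Cb^\beta\log^{3/2}n.
\end{equation}

Now condition on the first sample, and let $P_x$ correspond to $m=\hat m$. The bias of~\eqref{eq:ersaa} is $\E[\omega_b(X)P_Xh_z]-P_0h_z$. Decompose $h_z$ as in~\eqref{eq:pieces}. The remainder contributes at most $C\sigma_J\le Cb^\beta$. The piece $\varphi_{z,0}$ contributes at most $Cb^\beta$, by Lemma~\ref{l:poly} applied to $x\mapsto U_x(e)$ with $\ell=\ell_0$. For $j\ge1$, Lemma~\ref{l:stab} bounds the contribution of $\varphi_{z,j}$ by $C(\Delta_j(\hat m)+b^\beta)$. These bounds are uniform in $z\in\Z_n$. By~\eqref{eq:bern} and $nb^d\ge b^{-2\beta}$, the expected maximal stochastic error is at most $Cb^\beta\log n$. Combining these bounds with~\eqref{eq:sumDelta} proves the first claim, because $b^\beta=n^{-\min\{\gamma_0,\beta/D\}}$.

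In the affine case, restrict $\M$ and $\mathcal S_j$ to maps that are affine in their second argument. Compositions and inverses of affine maps are affine, so Lemma~\ref{l:stab} still holds. The entropy bound becomes $C\ell_j^d\epsilon^{-d/\beta}\log n$, and the same proof applies with $D_*=d+2\beta$.
\end{proof}

\section{Conclusion}

For invertible error models of smoothness $\beta\ge2$, with uniform covariates, bounded errors, and Lipschitz costs, we determined the minimax regret exponent at a prescribed covariate value. The regression exponent of the location-scale theory carries over to the nonlinear model when $p\le2\beta$ or $d\le2\beta/(\beta-1)$. In all other cases it is replaced by the smaller exponent $\max\{1/d,\beta/(d+p)\}$.

Several questions remain. Our bounds differ by a factor $n^{o(1)}$, and we do not treat $\beta<2$ or an unknown design. The lower bounds are worst-case statements at one covariate value; they do not address regret averaged over $X$ or asymptotics for a fixed distribution. For two-stage MIPs with continuous recourse, we show that the regression exponent can fail, but we do not identify the exact exponent. Finally, our approximations use signed weights, and the second requires an optimization over H\"older balls, so we make no claim about computational efficiency.

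\end{document}
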